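# Sharp Thresholds for Dimension-Free Performative Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study performative risk minimization with losses that need not be convex or smooth in the decision. Existing guarantees for this problem carry factors exponential in the dimension. We determine when these factors can be avoided, in terms of the ratio $\kappa$ between the sharpness of the optimum and the strength of the performative effect. Up to logarithms, the best dimension-free cumulative regret is $T$ for $\kappa\le\sqrt2$, $T^{2/3}$ for $\sqrt2<\kappa\le2$, and $\sqrt T$ for $\kappa>2$. One parameter-free algorithm attains all three rates. Under quadratic and other power growth, we find the exact accuracy, including its constant, that subexponentially many deployments can reach.

## 1 Introduction

A pricing rule changes the demand it was fitted to, and a credit score changes the applicants it ranks. Perdomo et al. (2020) model such feedback by a *distribution map*: a decision $\theta\in\Theta\subseteq\mathbb R^D$ induces a data distribution $\mathcal D(\theta)$. The learner knows the loss $f$, but learns about $\mathcal D(\theta)$ only through deployments. It seeks a minimizer $\theta_{\rm PO}$ of the *performative risk*
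$$\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}[f(\theta,z)].$$
We write $\Delta(\theta)=\mathrm{PR}(\theta)-\mathrm{PR}(\theta_{\rm PO})$ for the simple regret, and $\mathrm{Reg}_T=\sum_{t\le T}\Delta(\theta_t)$ for the cumulative regret of $T$ deployments.

### 1.1 Existing Methods for Non-Convex Performative Risks

Suppose that $f$ is $L_z$-Lipschitz in $z$ and that $\mathcal D$ is $\varepsilon$-sensitive, and put $\lambda=L_z\varepsilon$. Jagadeesan et al. (2022) obtain cumulative regret $\tilde O(\sqrt T+\lambda^{d/(d+2)}T^{(d+1)/(d+2)})$, where $d$ is a zooming dimension. Their method needs $\lambda$ and the Rademacher complexity of the loss as inputs. Moreover, the definition of $d$ absorbs a covering constant that can be exponential in $D$.

Park et al. (2024) remove these inputs with the tree searches DOOP and SOOP, for which they bound the simple regret. Their fastest rate holds when the near-optimality dimension is zero, and it decays as $2^{-\Omega(T/(2^D\log T))}$. Even in this case, the guarantee begins to improve only after $2^D$ deployments.

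Their zero-dimensional case has a simple meaning. We show that it forces
$$\Delta(\theta)\ge\kappa\lambda\|\theta-\theta_{\rm PO}\|\quad\text{for all }\theta,$$
with $\kappa=6$. We call such a risk *$\kappa$-sharp*. A black-box objective cannot grow faster than its Lipschitz constant. Here $\lambda$ controls only the unknown distribution map, so every value of $\kappa$ occurs. The constant 6 comes from the definition of the near-optimality dimension, which suggests the following question.

> *How sharp must the optimum be, relative to the performative effect, for the dimension to disappear from the regret?*

### 1.2 Our Contributions

The answer involves two thresholds.

**Theorem 1 (Cumulative Regret, Informal).** *Suppose that each deployment returns a fixed number of samples. Over $\kappa$-sharp instances of all dimensions with Rademacher complexity at most $\log T$, the minimax cumulative regret is*
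$$\begin{cases}\Theta(T),&\kappa\le\sqrt2,\\ \tilde\Theta(T^{2/3}),&\sqrt2<\kappa\le2,\\ \tilde\Theta(\sqrt T),&\kappa>2.\end{cases}$$
*A single algorithm attains these rates without knowing $\kappa$, $L_z$, $\varepsilon$ or the Rademacher complexity.*

Above $2$, the learner can find the optimum while deploying only good decisions. Between the thresholds, it must pay for bad decisions whose distributions are informative. Below $\sqrt2$, it needs $e^{\Omega(D)}$ deployments even if it observes the distributions exactly.

The constant $\sqrt2$ also governs risks that are not sharp.

**Theorem 2 (Simple Regret, Informal).** *Suppose that $\Delta(\theta)\ge\mu\|\theta-\theta_{\rm PO}\|^2$ and that distributions are observed exactly. Fix $\eta\in(0,1/2)$. Damped retraining reaches simple regret $(1+\eta)\,2\lambda^2/\mu$ in $\tilde O(\eta^{-2})$ deployments. Any algorithm needs $e^{\Omega(D)}$ deployments to guarantee $(1-\eta)\,2\lambda^2/\mu$.*

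We prove both results for the Hölder sensitivity condition of Park et al., where $\sqrt2$ becomes $2^{1-\alpha/2}$. In their zero-dimensional case, we improve the exponent $T/(2^D\log T)$ to order $T$.

## 2 Related Work

### 2.1 Performative Prediction

The closest works are the two discussed above. Other guarantees for performative optimality use convexity of the risk or a parametric distribution map (Miller et al., 2021).

Most work on retraining concerns *stable* decisions, which are optimal for the distribution they induce. Regularized and averaged retraining were studied by Kabra and Patel (2024) and Khorsandi et al. (2025). For strongly convex losses, Anagnostides et al. (2026) locate a threshold beyond which stability is intractable. For convex losses, Farina and Perdomo (2026) find stable mixtures with a number of deployments nearly linear in $D$. Our thresholds concern global optimality and require no convexity of the loss.

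### 2.2 Optimization and Bandit Techniques

Our damped step is the iteration of Mann (1953). Its analysis uses the Hilbert space identity that Hicks and Kubicek (1977) and Măruşter (1977) applied to demicontractive maps. Projection onto sublevel sets of a model comes from the level method of Lemaréchal et al. (1995). The constant $\sqrt2$ is the extremal ratio of diameter to circumradius in the theorem of Jung (1901), as $D\to\infty$.

Our hard instances adapt the hidden bumps of Kleinberg et al. (2008). The rates $\sqrt T$, $T^{2/3}$ and $T$, and the role of costly informative actions, are familiar from partial monitoring and feedback graphs (Bartók et al., 2014; Alon et al., 2015). Here the geometry of the domain selects among these rates, and we locate the transitions exactly.

## 3 Preliminaries: Sharpness and Performative Feedback

The data space $\mathcal Z$ is a Polish metric space, $\mathcal W$ is its 1-Wasserstein distance, and $\|\cdot\|$ is the Euclidean norm.

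**Assumption 1 (sensitivity).** For some $\alpha\in(0,1]$, we have $\mathcal W(\mathcal D(\theta),\mathcal D(\theta'))\le\varepsilon\|\theta-\theta'\|^\alpha$ for all $\theta,\theta'$.

**Assumption 2 (domain and loss).** The domain $\Theta$ is compact and convex. The loss takes values in $[0,1]$, is $L_z$-Lipschitz in $z$, and is lower semicontinuous in $\theta$.

**Assumption 3 (feedback).** Deploying $\theta$ reveals $\mathcal D(\theta)$ in the *full-feedback* setting, and $m_0$ fresh independent samples from it in the *data-driven* setting.

Semicontinuity only ensures that minimizers exist. An exponent $\alpha>1$ would force $\mathcal D$ to be constant on a convex domain. As in Park et al. (2024), we count deployments and allow exact optimization of known functions.

Let $\mathrm{DPR}(x,y)=\mathbb E_{z\sim\mathcal D(x)}[f(y,z)]$ be the decoupled risk. As observed by Jagadeesan et al. (2022), the assumptions give
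$$|\mathrm{PR}(y)-\mathrm{DPR}(x,y)|\le\lambda\|x-y\|^\alpha.\tag{1}$$

**Definition 3 (growth and sharpness).** An instance has *$(\mu,p)$-growth* if $\Delta(\theta)\ge\mu\|\theta-\theta_{\rm PO}\|^p$ on $\Theta$. It is *$\kappa$-sharp* if it has $(\kappa\lambda,\alpha)$-growth. We put
$$\kappa_\alpha=2^{1-\alpha/2}\in[\sqrt2,2).$$

For example, take $\alpha=1$ and a linear loss on a polytope. If $\mathrm{DPR}(\theta_{\rm PO},\cdot)$ increases away from $\theta_{\rm PO}$ with slope at least $s>\lambda$, then (1) gives $\kappa=s/\lambda-1$.

**Proposition 4.** *If the $((2\sqrt D)^\alpha\lambda,2^{-\alpha},1)$-near-optimality dimension of Park et al. (2024) is zero, then the instance is $6$-sharp.*

*Proof.* In their setting $\Theta\subseteq[0,1]^D$, and cells of depth $h$ have diameter at most $\sqrt D2^{-h}$. Dimension zero implies that, for every $h$, only one such cell contains a point with $\Delta\le6\lambda(2\sqrt D2^{-h})^\alpha$. Given $\theta\ne\theta_{\rm PO}$, choose $h$ with $\sqrt D2^{-h}<\|\theta-\theta_{\rm PO}\|\le2\sqrt D2^{-h}$. Then $\theta$ lies outside the cell of $\theta_{\rm PO}$, so $\Delta(\theta)>6\lambda\|\theta-\theta_{\rm PO}\|^\alpha$. ∎

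Our algorithms deploy decisions in *blocks*, which are runs of repeated deployments of one decision. Hats denote empirical versions computed from a single block. With independent uniform signs $\epsilon_i$ and samples $z_i\sim\mathcal D(x)$, define
$$\mathfrak C^*=\sup_{x,m}\ \mathbb E\sup_{y}\Big|\frac1{\sqrt m}\sum_{i=1}^m\epsilon_if(y,z_i)\Big|,\qquad B=\frac{2\mathfrak C^*+\sqrt{\log(T/\delta)}}{\sqrt{m_0}}.$$
In the full-feedback setting, hats denote exact values and $B=0$.

**Lemma 5 (clean event).** *With probability at least $1-\delta$, the following holds for every block and every $i$. After $i$ deployments of the block's decision $x$,*
$$\sup_y|\widehat{\mathrm{DPR}}(x,y)-\mathrm{DPR}(x,y)|\le B/\sqrt i.$$

We prove this in Appendix B.1. All upper bounds below hold on this event.

We will often use one consequence of (1). If the estimation error at $x$ is at most $\beta$ and $\widehat{\mathrm{DPR}}(x,y)\le\widehat{\mathrm{DPR}}(x,u)+s$, then
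$$\mathrm{PR}(y)\le\mathrm{PR}(u)+\lambda\|x-y\|^\alpha+\lambda\|x-u\|^\alpha+s+2\beta.\tag{2}$$

## 4 Damped Retraining

Plain retraining moves from $x$ to a minimizer $y$ of $\mathrm{DPR}(x,\cdot)$. For $\kappa>1$, (2) gives $\Delta(y)\le2\Delta(x)/(\kappa-1)$, so it converges when $\kappa>3$.

It can fail below $3$. On $[-1,1]$, let $\mathcal D(\theta)$ be the point mass at $\theta$, and let $f(\theta,z)=\kappa|\theta|+(1-2|\theta|)|\theta-z|$, rescaled affinely into $[0,1]$. This instance is $\kappa$-sharp with $\alpha=1$. For $1<\kappa<3$, retraining started at $1$ alternates between $1$ and $-1$.

Damping the step lowers the threshold to $\kappa_\alpha$.

**Algorithm 1: Damped Retraining, $\mathrm{DR}(\eta,K,n)$.**

1. Choose any $x_1\in\Theta$.
2. For $k=1,\dots,K$:
   - Deploy $x_k$ in a block of length $n$, and take $y_k\in\arg\min_y\widehat{\mathrm{DPR}}(x_k,y)$.
   - Deploy $y_k$ in a block of length $n$.
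   - Set $x_{k+1}=(1-\eta)x_k+\eta y_k$.
3. Return the decision $\hat\theta\in\{y_1,\dots,y_K\}$ with the smallest $\widehat{\mathrm{PR}}$.

The algorithm uses $2Kn$ deployments. We assume $0<\eta\le1/2$ and $\eta^2K\ge1$, and put
$$\xi=3\lambda\|x_1-\theta_{\rm PO}\|^\alpha e^{-\alpha\eta^2K/2}+2B/\sqrt n.$$
The key lemma needs no growth condition.

**Lemma 6.** *Some $k\le K$ satisfies $\Delta(y_k)\le(1+\eta)\kappa_\alpha\lambda\|y_k-\theta_{\rm PO}\|^\alpha+\xi$.*

For $p>\alpha$, define
$$\gamma=\frac p{p-\alpha},\qquad F=\mu\Big(\frac{\kappa_\alpha\lambda}\mu\Big)^\gamma.$$
For $\alpha=1$ and $p=2$, this is $F=2\lambda^2/\mu$.

**Theorem 7.** *The output of Algorithm 1 satisfies the following.*

*(a) If the instance is $\kappa$-sharp with $\kappa\ge(1+2\eta)\kappa_\alpha$, then $\Delta(\hat\theta)\le3\xi/\eta$.*

*(b) If it has $(\mu,p)$-growth with $p>\alpha$, then $\Delta(\hat\theta)\le(1+\eta)^\gamma F+(\gamma+1)\xi$.*

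The proofs are in Appendix A. In the setting of Proposition 4 with full feedback, we may take $\eta=1/2$ and $n=1$. After $T\ge8$ deployments, the simple regret is then at most $18\lambda D^{\alpha/2}e^{-\alpha\lfloor T/2\rfloor/8}$.

## 5 Cumulative Regret in the Data-Driven Setting

The averages $x_k$ in Algorithm 1 can have large risk even when they are close to $\theta_{\rm PO}$. With noisy feedback, deploying them many times is expensive. We therefore need a way to measure regret while learning. Define the *retraining gain*
$$\hat g(x)=\widehat{\mathrm{PR}}(x)-\min_y\widehat{\mathrm{DPR}}(x,y)\in[0,1].$$

**Lemma 8.** *If the instance is $\kappa$-sharp with $\kappa\ge\sqrt2$, and the estimation error at $x$ is at most $\beta$, then*
$$\Delta(x)/4-2\beta\le\hat g(x)\le2\Delta(x)+2\beta.$$

When $\kappa>2$, averaging can be avoided. If $\lambda$ and $\alpha$ were known, minimizing the upper confidence bound $\mathrm{DPR}(x,y)+\lambda\|x-y\|^\alpha$ of Jagadeesan et al. (2022) would multiply the regret by at most $2/\kappa$. The next algorithm achieves nearly the same contraction without these parameters. Let $\ell=\max\{6,\lceil\log T\rceil\}$.

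**Algorithm 2: Level Retraining (LR).** Choose any $x_0\in\Theta$. For $k=0,1,\dots$, use blocks of length $n_k=\lceil e^{k/\ell-\ell}\rceil$ as follows.

1. Deploy $x_k$ for one block. For $0\le i\le\ell$, form
$$\mathcal S_i=\{y:\widehat{\mathrm{DPR}}(x_k,y)\le\widehat{\mathrm{PR}}(x_k)-i\,\hat g(x_k)/\ell\}.$$
2. Let $y_i$ be a point of $\mathcal S_i$ nearest to $x_k$, so that $y_0=x_k$. Deploy each of $y_1,\dots,y_\ell$ for one block.
3. Let $x_{k+1}$ be the decision among $y_0,\dots,y_\ell$ with the smallest $\widehat{\mathrm{PR}}$.

**Lemma 9.** *A run of LR with at most $T$ deployments has $O(\ell^3)$ blocks. If the instance is $\kappa$-sharp with $\kappa\ge2+12/\ell$, its cumulative regret is $O(\ell^3(1+B\sqrt T))$.*

To combine the two methods, we give each deployment a *charge*. It equals $\hat g$ of the deployed decision, computed from the current block so far.

**Algorithm 3: Metered Retraining (MR).** Run the following epochs $j=1,2,\dots$, with $N_j=2^j\ell^4$, and stop after $T$ deployments in total.

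1. Run a fresh copy of LR until its charges sum to more than $N_j$.
2. Run $\mathrm{DR}(1/\ell,\ell^4,2^j)$, and call its output $\hat\theta_j$.
3. Deploy $\hat\theta_j$ in one block until its charges sum to more than $N_j$.

The only inputs are $\Theta$, $f$ and $T$.

**Theorem 10.** *There is a universal constant $C$ such that, on every $\kappa$-sharp instance, Algorithm 3 satisfies the following with probability at least $1-\delta$:*
$$\mathrm{Reg}_T\le\begin{cases}C\ell^4\big(1+(BT)^{2/3}\big),&\text{if }\kappa\ge(1+2/\ell)\kappa_\alpha\text{ and }\alpha\ge2/\ell,\\[2pt] C\ell^4\big(1+B\sqrt T\big),&\text{if }\kappa\ge2+12/\ell.\end{cases}$$

The proofs are in Appendix B. For fixed $\alpha$, the first condition holds for all large $T$ when $\kappa>\kappa_\alpha$, and the second when $\kappa>2$. The dimension can enter only through $\mathfrak C^*$. With full feedback, the regret is $O(\log^4T)$ for every $\kappa>\kappa_\alpha$, so the middle phase of Theorem 1 is caused by sampling noise.

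## 6 Lower Bounds

In this section, $\Theta$ is a Euclidean ball of diameter one, $L_z=1$, and $\varepsilon=\lambda\le1/8$. The bounds apply to randomized algorithms that know all the parameters. The hard losses are continuous in $\theta$ and affine in $z$.

**Theorem 11 (Full Feedback).** *Let $\tau\in(0,1/2)$ and $D\ge4\tau^{-2}\log\lceil2(T+1)/\tau\rceil$. For every algorithm there is an instance on which, with probability at least $1/2$, all $T$ deployed decisions and the output have $\Delta\ge G_0$. One can arrange either of the following.*

*(a) The instance is $(1-2\tau)\kappa_\alpha$-sharp, and $G_0=\lambda/2$.*

*(b) The instance has $(\mu,p)$-growth, and $G_0=(1-2\tau)^\gamma F$. Here $p>\alpha$ and $\mu\le1/2$ are any values with $F\le\mu2^{-p}$.*

**Theorem 12 (Data-Driven).** *Let $S=10240\,m_0T$. In each case below, for every algorithm there is a $\kappa$-sharp instance with $\mathfrak C^*=O(\sqrt{\log S})$ on which $\mathrm{Reg}_T\ge aT$ with probability at least $1/4$.*

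*(a) $\kappa=\kappa_\alpha$ and $a=2^{-\alpha}\lambda$, provided $D\ge4S$.*

*(b) $\kappa=2$ and $a=(12S)^{-1/3}$, provided $a\le\lambda/2$ and $D\ge1/a$.*

*(c) Any $\kappa\le1/(2\lambda)$ and $a=(4S)^{-1/2}$, in any dimension.*

The proofs are in Appendix C. A $\kappa$-sharp instance is also sharp for every smaller constant, so Theorems 10 and 12 give Theorem 1, including both endpoints. The bounds also match in $m_0$, up to logarithms. Theorems 7(b) and 11(b) give Theorem 2.

The assumptions allow any metric on $\mathcal Z$, and our main construction uses the maximum norm. For $\alpha=1$, Appendix C.2 shows that the threshold $\sqrt2$ and the accuracy $F$ remain exact for Euclidean data. We do not determine whether the second threshold remains $2$ under that restriction.

## Appendix A. Regret Analysis of DR

### A.1 Proof of Lemma 6

Put $r_k=\|x_k-\theta_{\rm PO}\|$, $s_k=\|x_k-y_k\|$ and $t_k=\|y_k-\theta_{\rm PO}\|$. Expanding the square gives
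$$r_{k+1}^2=(1-\eta)r_k^2+\eta t_k^2-\eta(1-\eta)s_k^2=qr_k^2-\eta A_k,$$
where $q=1-\eta^2$ and $A_k=(1-\eta)(r_k^2+s_k^2)-t_k^2$.

Choose $k$ minimizing $A_k$. Unrolling the recursion yields
$$0\le r_{K+1}^2\le q^Kr_1^2-A_k(1-q^K)/\eta.$$
Since $q^K\le e^{-\eta^2K}\le1/2$ and $\eta\le1/2$, we get $A_k\le r_1^2e^{-\eta^2K}$.

The function $u\mapsto u^{\alpha/2}$ is concave and subadditive, and $(1-\eta)^{-\alpha/2}\le1+\eta$. Hence
$$r_k^\alpha+s_k^\alpha\le\kappa_\alpha(r_k^2+s_k^2)^{\alpha/2}\le(1+\eta)\kappa_\alpha\big(t_k^\alpha+r_1^\alpha e^{-\alpha\eta^2K/2}\big).$$
By (2), $\Delta(y_k)\le\lambda(r_k^\alpha+s_k^\alpha)+2B/\sqrt n$. The claim follows because $(1+\eta)\kappa_\alpha\le3$. ∎

### A.2 Proof of Theorem 7

Take $k$ from Lemma 6 and write $\Delta=\Delta(y_k)$. The final selection gives $\Delta(\hat\theta)\le\Delta+2B/\sqrt n\le\Delta+\xi$.

(a) Sharpness gives $\Delta\le\frac{1+\eta}{1+2\eta}\Delta+\xi$, so $\Delta\le2\xi/\eta$.

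(b) Growth gives $\Delta\le b\Delta^{\alpha/p}+\xi$, where $b=(1+\eta)\kappa_\alpha\lambda\mu^{-\alpha/p}$. By Young's inequality, $b\Delta^{\alpha/p}\le(1-1/\gamma)\Delta+b^\gamma/\gamma$. Thus $\Delta\le b^\gamma+\gamma\xi$, and $b^\gamma=(1+\eta)^\gamma F$. ∎

## Appendix B. Regret Analysis of MR

### B.1 Proof of Lemma 5

We use the standard argument, as in Jagadeesan et al. (2022) and Park et al. (2024). Condition on the history before a block, and draw its $Tm_0$ potential samples in advance. By symmetrization, the uniform error of the first $im_0$ samples has expectation at most $2\mathfrak C^*/\sqrt{im_0}$. By the bounded differences inequality, it exceeds its expectation by $\sqrt{\log(T/\delta)/(im_0)}$ with probability at most $(\delta/T)^2$. A union bound over at most $T$ blocks and $T$ lengths finishes the proof. ∎

### B.2 Proof of Lemma 8

Since $\|x-y\|^\alpha$ is a metric, sharpness implies
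$$\lambda\|x-y\|^\alpha\le(\Delta(x)+\Delta(y))/\kappa.\tag{3}$$
By (1) and (3), $\mathrm{DPR}(x,y)\ge\mathrm{PR}(\theta_{\rm PO})-\Delta(x)/\kappa$ for every $y$. Also, $\mathrm{DPR}(x,\theta_{\rm PO})\le\mathrm{PR}(\theta_{\rm PO})+\Delta(x)/\kappa$.

So the exact retraining gain lies between $(1-1/\kappa)\Delta(x)$ and $(1+1/\kappa)\Delta(x)$. Estimation changes it by at most $2\beta$, and $1-1/\sqrt2>1/4$. ∎

### B.3 Proof of Lemma 9

If stage $k$ is completed, then $n_k\le T\le e^\ell$, so $k\le2\ell^2$. Each stage has $\ell+1$ blocks, which proves the first claim.

Put $\omega_k=e^{k/\ell-\ell}$ and $\beta_k=B/\sqrt{\omega_k}$. Completed blocks of stage $k$ have error at most $\beta_k$.

*Progress.* In stage $k$, some $i$ satisfies
$$\|y_i-x_k\|\le\|\theta_{\rm PO}-x_k\|,\qquad\widehat{\mathrm{DPR}}(x_k,y_i)\le\widehat{\mathrm{DPR}}(x_k,\theta_{\rm PO})+\hat g(x_k)/\ell.$$
If $\theta_{\rm PO}\notin\mathcal S_0$, take $i=0$. Otherwise, take the largest $i$ with $\theta_{\rm PO}\in\mathcal S_i$. This works because consecutive levels differ by $\hat g(x_k)/\ell$, and $\mathcal S_\ell$ is the set of minimizers.

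By (2), sharpness and Lemma 8,
$$\Delta(y_i)\le(2/\kappa+2/\ell)\Delta(x_k)+3\beta_k.$$
Since $\ell\ge6$ and $\kappa\ge2+12/\ell$, we have $2/\kappa\le1-3/\ell$. Selecting $x_{k+1}$ loses at most $2\beta_k$, so
$$\Delta(x_{k+1})\le(1-1/\ell)\Delta(x_k)+5\beta_k.$$
Let $A=e^{-\ell/2}+10\ell B$. Then $\Delta(x_0)\le1\le A/\sqrt{\omega_0}$ and $(1-1/\ell)A+5B\le e^{-1/(2\ell)}A$. Induction gives $\Delta(x_k)\le A/\sqrt{\omega_k}$.

*Cost.* Every decision $y$ deployed in stage $k$ lies in $\mathcal S_0$. By (2) with $u=x_k$, and by (3),
$$\Delta(y)\le\Delta(x_k)+\tfrac12(\Delta(x_k)+\Delta(y))+2\beta_k.$$
Hence $\Delta(y)\le3\Delta(x_k)+4\beta_k\le4A/\sqrt{\omega_k}$.

The stages $k<\ell^2$ have $n_k=1$ and cost $O(\ell^3)$ in total. In later stages $n_k\le2\omega_k$, so a block with $m\le n_k$ deployments costs at most $6A\sqrt m$. By Cauchy–Schwarz, these blocks cost $O(A\sqrt{\ell^3T})$ in total. Finally, $A\sqrt T\le1+10\ell B\sqrt T$. ∎

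### B.4 Proof of Theorem 10

Let $J$ be the last epoch started. A completed epoch $j$ uses at least $2^j$ deployments, so $J=O(\ell)$ and there are $O(\ell^5)$ blocks. Let $i_t$ be the position of deployment $t$ within its block. By Cauchy–Schwarz,
$$E:=\sum_{t\le T}2B/\sqrt{i_t}=O(\ell^{5/2}B\sqrt T).$$

In epoch $j$, step 2 costs at most $2N_j$. Steps 1 and 3 each collect charges of at most $N_j+1$. The lower bound in Lemma 8 therefore gives
$$\mathrm{Reg}_T\le\sum_{j\le J}\big(2N_j+8(N_j+1)\big)+4E\le22N_J+4E.\tag{4}$$
If $J=1$, then $N_J=2\ell^4$. Otherwise epoch $J-1$ was completed, and we bound $N=N_{J-1}=N_J/2$.

Suppose first that $\kappa\ge2+12/\ell$. The charges in step 1 of epoch $J-1$ exceeded $N$. Lemmas 8 and 9 give $N\le O(\ell^3(1+B\sqrt T))+E$. With (4), this proves the second bound.

Now suppose that $\kappa\ge(1+2/\ell)\kappa_\alpha$ and $\alpha\ge2/\ell$. Sharpness and $\Delta\le1$ give $\lambda\|x_1-\theta_{\rm PO}\|^\alpha\le1$, and we have $e^{-\alpha\ell^2/2}\le1/T$. Theorem 7(a) yields
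$$\Delta(\hat\theta_{J-1})\le9\ell/T+6\ell^3B/\sqrt N.$$
The charges in step 3 exceeded $N$, so Lemma 8 gives
$$N\le18\ell+12\ell^3BT/\sqrt N+E.$$
Thus $N=O(\ell+\ell^2(BT)^{2/3}+E)$. If $B\le\sqrt T$, then $B\sqrt T\le(BT)^{2/3}$, and (4) proves the first bound. If $B>\sqrt T$, that bound exceeds $T$ and holds trivially. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 A Family of Instances

Center $\Theta$ at the origin. Fix $p\ge\alpha$, a set $V=\{v_1,\dots,v_M\}\subset\Theta$ of distinct points, and $\rho>0$ with $a:=\lambda\rho^\alpha\le1/8$. Choose $\sigma\in(0,\rho]$ so small that $\sigma^\alpha\max\{1,p\}\le1$ and the open balls $U_i$ of radius $\sigma$ about the $v_i$ are disjoint.

Let $\mathcal Z=[-1/4,1/4]^M$ with the maximum norm, and let $g_i(z)=1/4+z_i$. Define
$$w_i(\theta)=\Big(1-\frac{\|\theta-v_i\|^\alpha}{\sigma^\alpha}\Big)_+,\qquad c(\theta)=1-\sum_iw_i(\theta),$$
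$$f(\theta,z)=c(\theta)+\sum_iw_i(\theta)g_i(z).$$
Each $f(\theta,\cdot)$ is a convex combination of $1,g_1,\dots,g_M$. Hence Assumption 2 holds with $L_z=1$, and Massart's finite class lemma gives $\mathfrak C^*\le\sqrt{2\log(2M+2)}$.

Next, put
$$b_i(\theta)=\lambda\big(\rho^\alpha-\|\theta-v_i\|^\alpha\big)_+\in[0,a].$$
Let $\zeta$ have independent coordinates with density $\phi(x)=8\cos^2(4\pi x)$ on $[-1/8,1/8]$. Let $\mathcal D_0(\theta)$ be the law of $(b_1(\theta),\dots,b_M(\theta))+\zeta$. For $j\ge1$, define $\mathcal D_j(\theta)$ in the same way, with $b_j$ replaced by $-b_j$.

We have $|b_i(\theta)-b_i(\theta')|\le\lambda\|\theta-\theta'\|^\alpha$. Coupling through the same $\zeta$ shows that all these maps satisfy Assumption 1. Under $\mathcal D_j$,
$$\mathrm{PR}(v_j)=1/4-a,\qquad\mathrm{PR}(v_i)=1/4+a\quad(i\ne j).$$
So the next lemma applies with $G=2a$. Its proof uses only sensitivity and the fact that the $g_i$ are 1-Lipschitz.

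**Lemma 13.** *Suppose that $G>0$ and $\mathrm{PR}(v_j)+G\le\mathrm{PR}(v_i)\le3/8$ for all $i\ne j$. Then $\theta_{\rm PO}=v_j$ and*
$$\Delta(\theta)\ge c(\theta)/2+G\,\mathbf 1\{\theta\notin U_j\}.\tag{5}$$
*If also $\mu\le1/2$ and $\mu\operatorname{diam}(V)^p\le G$, then the instance has $(\mu,p)$-growth.*

*Proof.* Outside $\bigcup_iU_i$ we have $c=\mathrm{PR}=1$, and both inequalities are immediate. Let $\theta\in U_i$ and write $c=c(\theta)$, so that $\|\theta-v_i\|^\alpha=\sigma^\alpha c\le c$. Sensitivity gives
$$\mathrm{PR}(\theta)\ge c+(1-c)(\mathrm{PR}(v_i)-\lambda c)\ge\mathrm{PR}(v_i)+c/2.$$
This proves (5) and the optimality of $v_j$.

On $[0,1]$ we have $|x^p-y^p|\le\max\{1,p\}|x-y|^\alpha$. Therefore
$$\mu\|\theta-v_j\|^p\le\mu\|v_i-v_j\|^p+\mu c\le G\,\mathbf 1\{i\ne j\}+c/2\le\Delta(\theta).\qquad∎$$

### C.2 Proof of Theorem 11

Let $M=\lceil2(T+1)/\tau\rceil$. There are unit vectors $u_1,\dots,u_M$ with $|\langle u_i,u_j\rangle|\le\tau$ for $i\ne j$. Indeed, draw them uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, each pair fails with probability at most $2e^{-\tau^2D/2}\le2/M^2$.

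For $r\le1/2$, take $v_i=ru_i$ and $\rho=(1-\tau)r$. Then $\operatorname{diam}(V)\le\bar d:=r\sqrt{2(1+\tau)}$, and
$$G=2\lambda\rho^\alpha=\kappa_\alpha\lambda\bar d^{\,\alpha}\Big(\frac{1-\tau}{\sqrt{1+\tau}}\Big)^\alpha\ge(1-2\tau)\kappa_\alpha\lambda\bar d^{\,\alpha}.$$

For (a), take $r=1/2$ and $p=\alpha$. Lemma 13 gives the stated sharpness, and $G\ge\lambda/2$.

For (b), choose $r$ so that $\bar d^{\,p-\alpha}=(1-2\tau)\kappa_\alpha\lambda/\mu$. Then $G\ge\mu\bar d^{\,p}=(1-2\tau)^\gamma F$. The condition $F\le\mu2^{-p}$ ensures $r\le\bar d\le1/2$, and Lemma 13 gives the stated growth.

It remains to show that the optimum is hard to find. Suppose that $k\ge1$ of the $v_i$, with mean $\bar v$, lie at distance less than $\rho$ from some $\theta$. Their mean squared distance from $\theta$ is at least their variance, so
$$(1-\tau)^2r^2>r^2-\|\bar v\|^2\ge r^2(1-\tau)(1-1/k).$$
Thus $k<1/\tau$.

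Fix the algorithm's random seed and run it on $\mathcal D_0$. Its $T$ deployments and its output lie at distance less than $\rho$ from at most $(T+1)/\tau\le M/2$ of the points $v_j$. For every other $j$, the run on $\mathcal D_j$ is identical and avoids $U_j$. By (5), all its decisions have $\Delta\ge G$. Averaging over the seed and over $j$ proves the theorem. ∎

**Euclidean data.** Let $\alpha=1$, and let $\mathcal Z$ be the Euclidean ball of radius $1/4$ in $\mathbb R^D$. Keep $v_i=ru_i$, with $r>\sqrt\tau$, and use $g_i(z)=1/4+\langle u_i,z\rangle$. Let $\mathcal D_0(\theta)$ and $\mathcal D_j(\theta)$ be the point masses at
$$\lambda\theta\qquad\text{and}\qquad\lambda\big(\theta-2(\langle u_j,\theta\rangle-\sqrt\tau)_+u_j\big).$$
The second map folds space along a hyperplane and scales it by $\lambda$, so it is $\lambda$-Lipschitz. Lemma 13 applies with $G=2\lambda(r-\sqrt\tau)$.

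If $\langle u_j,\theta\rangle>\sqrt\tau$ for $k\ge1$ indices, summing gives $k\sqrt\tau<\frac12\sqrt{k+\tau k^2}$. Again $k<1/\tau$. Taking $\sigma\le r-\sqrt\tau$ places $U_j$ inside the $j$th of these half-spaces, so the preceding argument applies unchanged.

For fixed $r$, letting $\tau\to0$ gives $G\to2\lambda r$ and $\bar d\to\sqrt2r$. Hence $e^{\Omega(D)}$ deployments are needed for every fixed $\kappa<\sqrt2$. Taking $\sqrt2r$ just below $(F/\mu)^{1/p}$ gives the same conclusion for every fixed accuracy below $F$.

### C.3 Proof of Theorem 12

Let $\mathbb P_j$ be the law of the run under $\mathcal D_j$. Let $E_j$ be the event that at least $T/2$ deployments lie outside $U_j$. By (5), $E_j$ implies $\mathrm{Reg}_T\ge aT$ under $\mathcal D_j$.

**Lemma 14.** *Let $M\ge4$, and suppose that every run of an algorithm satisfies*
$$\frac1{MT}\sum_{j\le M}\sum_{t\le T}b_j(\theta_t)^2\le\frac1{4S}.\tag{6}$$
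*Then $\mathbb P_j(E_j)\ge1/4$ for some $j$.*

*Proof.* We bound the average over $j$, so we may fix the random seed. The *affinity* of two laws is $\int\sqrt{dP\,dQ}$. The laws $\mathcal D_0(\theta)$ and $\mathcal D_j(\theta)$ differ by a shift of $2b_j(\theta)$ in one coordinate. Since $\|(\sqrt\phi)'\|_2^2=16\pi^2$, their affinity is at least $1-32\pi^2b_j(\theta)^2$. For the $m_0$ samples of one deployment, it is at least $1-H_j(\theta)$, where $H_j(\theta)=320\,m_0b_j(\theta)^2$.

Stop the run just before a deployment would bring $\sum_tH_j(\theta_t)$ above $h=1/32$. The stopped transcripts under $\mathbb P_0$ and $\mathbb P_j$ have affinity at least $1-h$. To see this, induct on the number of rounds, for all $h\in[0,1]$. A first deployment with $H_j=H\le h$ leaves allowance $h-H$, and $(1-H)(1-h+H)\ge1-h$.

The stopped transcripts therefore have total variation distance at most $\sqrt{2h}=1/4$. Apply this to the event that the run is never stopped and $E_j$ occurs. Markov's inequality gives
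$$\mathbb P_j(E_j)\ge\mathbb P_0(E_j)-32\,\mathbb E_0\sum_tH_j(\theta_t)-\tfrac14.$$
The sets $U_j$ are disjoint, so at most one $E_j$ fails on any run. By (6), the average of the right side is at least $1-1/M-1/4-1/4\ge1/4$. ∎

We now treat the three cases, with $p=\alpha$ and $\mu=\kappa\lambda\le1/2$. In each case $M\le4S$, which gives the bound on $\mathfrak C^*$. Let $e_i$ denote the standard basis vectors.

(a) Take $M=4S$, $v_i=e_i/2$ and $\rho=1/2$. Then $\kappa_\alpha\lambda\operatorname{diam}(V)^\alpha=2a$, so the instances are $\kappa_\alpha$-sharp. Moreover,
$$b_j(\theta)\le a(1-\|2\theta-e_j\|)_+\le2a|\langle\theta,e_j\rangle|.$$
Hence $\sum_jb_j(\theta)^2\le a^2\le1$, and (6) holds.

(b) Take $M=\lceil1/a\rceil$, $\rho=(a/\lambda)^{1/\alpha}\le1/2$ and $v_i=\rho e_i/\sqrt2$. All pairwise distances equal $\rho$, so the instances are $2$-sharp.

For $j\ne i$ we have $b_j(v_i)=0$. On $U_i$ this gives $b_j(\theta)\le\lambda\sigma^\alpha c(\theta)\le a\,c(\theta)$. Outside all the $U_i$, the bound $b_j\le a\,c$ holds for every $j$. Consequently,
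$$\frac1M\sum_jb_j(\theta)^2\le a^2\big(a+c(\theta)\big).$$

Modify the algorithm as follows. Once a proposed deployment would bring $\sum_tc(\theta_t)$ above $2aT$, deploy $v_1$ in that round and all later ones. For the modified algorithm, the left side of (6) is at most $3a^3=1/(4S)$, so Lemma 14 applies.

Couple the two algorithms until they first differ, and suppose that $E_j$ holds for the modified one. If they never differ, the original has regret at least $aT$. If they differ, the original has $\sum_tc(\theta_t)>2aT$, and (5) again gives regret at least $aT$.

(c) Take $\rho=(a/\lambda)^{1/\alpha}$ and any four distinct points with $\kappa\lambda\operatorname{diam}(V)^\alpha\le2a$. The instances are $\kappa$-sharp, and (6) holds because $b_j^2\le a^2=1/(4S)$. ∎
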